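# A Short Proof of the Information Bound for Secure Binary Embeddings

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the theorem of Boufounos and Rane that the mutual information between the binary hashes of two fixed signals decays exponentially in their squared distance. The hashes are parities of dithered, quantized Gaussian projections. Our proof bounds the information in a pair of bits by their squared correlation coefficient. For unbiased bits, which the original argument assumes, this single step gives the theorem with twice the exponent. The dither in the original statement, however, covers half a period of the quantizer and leaves the bits biased. Two elementary estimates settle this case as well. They prove the theorem as stated and lower its constant from 10 to 4 nats. For this dither we also show that the exponent is optimal.**

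## I. Introduction

Private nearest neighbor search calls for a representation in which nearby signals can be compared while distant signals look unrelated. Boufounos and Rane [1] obtained one by keeping the parity of each of $M$ quantized random projections. Consider two fixed signals at distance $d$, Gaussian projection vectors with entries of variance $\sigma^2$, a quantization step $\Delta$, and a dither uniform on $[0,\Delta]$. Their security theorem [1, Theorem 3.1] states that the two hashes satisfy

$$I(\mathbf q;\mathbf q'|d)\le 10M\varepsilon,\qquad \varepsilon=e^{-\left(\frac{\pi\sigma d}{\sqrt2\Delta}\right)^2}.\tag{1}$$

The only proof of (1) that we know of is the one in [1]. It imports the probability that two bits agree from [2], where it is computed using Parseval's theorem and an impulse train. It then expands the mutual information in this probability, substitutes upper and lower bounds, and estimates the resulting logarithms. The expansion assumes that each bit is unbiased. This is false for the stated dither: the zero signal, for example, hashes to all ones almost surely.

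Later work extends the computation of [2] to general periodic maps [3], [4] and to larger moduli [5], [6]. These papers use a dither covering a full period of the quantizer, which makes the hash uniform [6, Theorem 1]. Information bounds for a different hash construction appear in [7].

This paper makes two contributions. (1) We replace the entropy calculation by one inequality between information and correlation. For unbiased bits it gives $M\varepsilon^2$ at once, with no lower bound on the agreement probability and no logarithms left to estimate. (2) We use the same inequality to prove (1) for the stated dither, with constant 4. The bias of a bit is its product moment with the bit of the zero signal, so it requires no new integral.

Our tools are standard. The triangle wave in Lemma 2.1 and the bound on its series come from [2], and averaging a Fourier series term by term is the method of [3], [4]. Relative entropy is classically bounded by the $\chi^2$ divergence (see [8]), which for a $2\times2$ table is Pearson's squared correlation coefficient. The inequality we use for $\sinh$ is an instance of the positive definiteness of power series kernels [9]. What we add is their combination and the treatment of the bias.

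## II. Background: Dithered Universal Quantization

The hash $\mathbf q\in\{0,1\}^M$ of a signal $\mathbf x\in\mathbb R^K$ has bits

$$q_m=\left\lceil\frac{\langle\mathbf x,\mathbf a_m\rangle+w_m}{\Delta}\right\rceil \bmod 2,\qquad m=1,\dots,M,\tag{2}$$

where $\mathbf a_m\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and all the $\mathbf a_m$ and $w_m$ are independent. We call the dither *half-period* if each $w_m$ is uniform on $[0,\Delta]$, as in [1], and *full-period* if each is uniform on $[0,2\Delta]$. A second signal $\mathbf x'$ is hashed to $\mathbf q'$ using the same $\mathbf a_m$ and $w_m$.

As in [1], the signals are fixed and probabilities are taken over the projections and the dither. Conditioning on $d=\|\mathbf x-\mathbf x'\|$ only records their distance. Norms are Euclidean, and information is measured in nats.

For a single measurement we drop the index $m$ and use the signs $X=2q-1$ and $Y=2q'-1$. The next lemma is [2, Lemma 3.1] in this notation, with a direct proof.

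*Lemma 2.1:* For either dither and any two signals,

$$E[XY]=\sum_{k=1,3,5,\dots}\frac{8}{\pi^2k^2}\,\varepsilon^{k^2}\ \in\ [0,\varepsilon].\tag{3}$$

*Proof:* Fix $\mathbf a$ and let $z=\langle\mathbf x-\mathbf x',\mathbf a\rangle/\Delta$. Then $XY=(-1)^N$, where $N$ is the difference of the two ceilings in (2). The integer $N$ satisfies $|N-z|<1$. Its mean over $w$ is $z$, because both rounding errors are uniform on $[0,1)$. Hence $E_w[XY]=T(z)$, where $T$ linearly interpolates the values $(-1)^n$ at the integers $n$. This triangle wave has the absolutely convergent Fourier series

$$T(z)=\sum_{k=1,3,5,\dots}\frac{8}{\pi^2k^2}\cos(\pi kz).$$

Since $z\sim\mathcal N(0,\sigma^2d^2/\Delta^2)$, we have $E\cos(\pi kz)=\varepsilon^{k^2}$, which gives the series in (3). Its weights are positive and sum to $T(0)=1$, so its value lies in $[0,\varepsilon]$. ∎

## III. Guarantees for the Binary Embedding

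We first prove the security theorem. We then show that the same lemma yields the distance guarantee of [1].

### A. Information-theoretic Security

The pairs $(q_m,q'_m)$ are independent and identically distributed, so $I(\mathbf q;\mathbf q'|d)=M\,I(X;Y)$. We may assume that neither sign is almost surely constant, since otherwise $I(X;Y)=0$. Write

$$\alpha=EX,\qquad\beta=EY,\qquad\kappa=E[XY]-\alpha\beta.$$

For $i,j\in\{\pm1\}$, the marginal probabilities are $p_i=(1+i\alpha)/2$ and $p'_j=(1+j\beta)/2$, and the joint probabilities are $p_{ij}=p_ip'_j+ij\kappa/4$. Applying $\ln t\le t-1$ directly to the definition of mutual information gives

$$I(X;Y)\le\sum_{i,j}\frac{(p_{ij}-p_ip'_j)^2}{p_ip'_j}=\frac{\kappa^2}{(1-\alpha^2)(1-\beta^2)}.\tag{4}$$

*Full-period dither.* Shifting $w$ by $\Delta$ modulo $2\Delta$ preserves its distribution and flips both signs, so $\alpha=\beta=0$. Then (3) and (4) give $I(X;Y)\le\varepsilon^2$. For unbiased bits, the case that the argument in [1] addresses, the proof ends here.

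*Half-period dither.* We show that $I(X;Y)\le4\varepsilon$. Since $I(X;Y)\le\ln2$, we may assume that $\varepsilon\le1/4$. Let $\mathbf u,\mathbf v$ be the signals $\mathbf x,\mathbf x'$ multiplied by $\pi\sigma/(\sqrt2\Delta)$, and set $g=e^{-\|\mathbf u\|^2-\|\mathbf v\|^2}$. Thus $\varepsilon=e^{-\|\mathbf u-\mathbf v\|^2}=g\,e^{2\langle\mathbf u,\mathbf v\rangle}$.

The zero signal has sign $+1$ almost surely. Lemma 2.1, applied to the three pairs among $\mathbf x$, $\mathbf x'$ and $\mathbf 0$, therefore gives

$$0\le\alpha\le e^{-\|\mathbf u\|^2},\qquad 0\le\beta\le e^{-\|\mathbf v\|^2},\qquad|\kappa|\le\max(\varepsilon,g).\tag{5}$$

If $g\le2\varepsilon$, label the signals so that $\beta\le\alpha$. Then $\beta^2\le g\le1/2$, and $|\kappa|=|E[(X-\alpha)Y]|\le E|X-\alpha|=1-\alpha^2$. So (4) is at most $2|\kappa|\le4\varepsilon$.

If $g>2\varepsilon$, then $\kappa^2\le g^2$, while (5) gives

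$$\begin{aligned}(1-\alpha^2)(1-\beta^2)&\ge4g\,\sinh(\|\mathbf u\|^2)\sinh(\|\mathbf v\|^2)\\&\ge4g\,\sinh^2\langle\mathbf u,\mathbf v\rangle=\frac{(g-\varepsilon)^2}{\varepsilon}\ge\frac{g^2}{4\varepsilon}.\end{aligned}$$

The second inequality is Cauchy–Schwarz applied to the series in $|\sinh\langle\mathbf u,\mathbf v\rangle|\le\sum_{k\text{ odd}}\|\mathbf u\|^k\|\mathbf v\|^k/k!$. Again (4) is at most $4\varepsilon$. This completes the proof of the following theorem.

*Theorem 3.1:* Let $\mathbf x,\mathbf x'\in\mathbb R^K$ be any two fixed signals at distance $d$, and let $\mathbf q,\mathbf q'$ be their $M$-bit hashes (2). If the dither is uniform on $[0,\Delta]$, then

$$I(\mathbf q;\mathbf q'|d)\le4M\,e^{-\left(\frac{\pi\sigma d}{\sqrt2\Delta}\right)^2}.\tag{6}$$

If the dither is uniform on $[0,2\Delta]$, then

$$I(\mathbf q;\mathbf q'|d)\le M\,e^{-2\left(\frac{\pi\sigma d}{\sqrt2\Delta}\right)^2}.\tag{7}$$

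Since $4/\ln2<6$, the theorem implies (1) whether information is measured in nats or in bits.

### B. Stable Embedding

Let $P_{c|d}=(1+E[XY])/2$ be the probability that two corresponding bits agree. By Lemma 2.1,

$$P_{c|d}=\frac12+\sum_{k=1,3,5,\dots}\frac{4}{\pi^2k^2}\,\varepsilon^{k^2}.\tag{8}$$

The remaining step is the one used in [1], and we include it for completeness. Hoeffding's inequality [10] states that an average of $M$ independent $[0,1]$-valued variables deviates from its mean by at least $t$ with probability at most $2e^{-2t^2M}$. The normalized Hamming distance $d_H(\mathbf q,\mathbf q')$ is such an average, with mean $1-P_{c|d}$. Summing the failure probabilities over the pairs in a finite set gives [1, Theorem 3.2].

*Theorem 3.2:* Fix $L$ signals in $\mathbb R^K$ and $t>0$, and hash the signals by (2) with either dither. With probability at least $1-2e^{2\ln L-2t^2M}$, every pair satisfies

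$$\left|d_H(\mathbf q,\mathbf q')-(1-P_{c|d})\right|\le t,$$

where $d$ is the distance between the two signals of the pair.

The closed-form estimates in [1] also follow. The upper bound in (3), the first term of the series, and the inequality $T(z)\ge1-2|z|$ give, respectively,

$$P_{c|d}\le\frac12+\frac\varepsilon2,\qquad P_{c|d}\ge\frac12+\frac{4\varepsilon}{\pi^2},\qquad P_{c|d}\ge1-\sqrt{\frac2\pi}\,\frac{\sigma d}{\Delta}.$$

## IV. Applications

We now use these calculations to compare the two dithers. Nothing in this section is needed for the proofs above.

### A. The Cost of Biased Bits

Take the half-period dither and $\mathbf x'=-\mathbf x$, with $d$ large enough that $\varepsilon\le1/100$. Both signals have norm $d/2$, so the first term of (3) gives $\alpha=\beta\ge(8/\pi^2)\,\varepsilon^{1/4}$. Therefore

$$|\kappa|\ge\frac{64}{\pi^4}\sqrt\varepsilon-\varepsilon\ge\frac{\sqrt\varepsilon}{2}.$$

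Pinsker's inequality (see [8]) states that relative entropy is at least half the squared $\ell_1$ distance. Here that distance is $\sum_{i,j}|p_{ij}-p_ip'_j|=|\kappa|$, so

$$I(\mathbf q;\mathbf q'|d)\ge M\varepsilon/8.$$

Thus the exponent in (6) is optimal. The example also shows that the bias cannot be neglected. The per-bit expression used in [1] is the mutual information of two unbiased bits, which is at most $\varepsilon^2$ by (4). For these signals it is smaller than the true value.

### B. Privacy Preserving Clustering

In the clustering protocol of [1], an observer receives the hashes but not the projections or the dither. For $0<\eta<M$, Theorem 3.1 bounds the information shared by two hashes by $\eta$ as soon as

$$d\ge\frac{\Delta}{\pi\sigma}\sqrt{2\ln\frac{4M}{\eta}}\quad\text{(half-period)},\qquad d\ge\frac{\Delta}{\pi\sigma}\sqrt{\ln\frac{M}{\eta}}\quad\text{(full-period)}.$$

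This guarantee concerns only the dependence between two hashes. With the half-period dither, a single hash still carries information about the norm of its signal. Its expected fraction of ones is $(1+\alpha)/2$, which by (3) decreases strictly with $\|\mathbf x\|$.

For the same reason, (1) cannot be extended to arbitrary random signals under this dither. Let $M=1$, and let the pair of signals be $(\mathbf 0,\mathbf y)$ or $(\mathbf y,\mathbf 0)$ with equal probability. As $d=\|\mathbf y\|\to\infty$, the probabilities of the bit pairs $11,10,01,00$ tend to $\frac12,\frac14,\frac14,0$. This is not a product distribution, so the mutual information does not tend to zero.

The full-period dither has neither drawback. Each hash is uniform, and the joint distribution of two hashes depends only on $d$. Hence (7) also holds, conditionally on $d$, for random signals that are independent of the projections and the dither.

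## V. Conclusions

The security theorem of [1] follows from the Fourier series of the triangle wave and a bound on mutual information by squared correlation. For unbiased bits nothing else is needed, and the exponent doubles. For the dither originally specified, comparison with the zero signal controls the bias and proves the stated theorem, with a smaller constant and an optimal exponent.
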